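\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vwo}{\vw_\ast}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\norm}[1]{\lVert #1\rVert}
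\newcommand{\alg}{\textsf{OLIO}}
\newcommand{\agg}{\textsf{AGGLIO}}

\title{\alg: Sharp Limits on Recovering a Gaussian-Design Sigmoid Model\\ under Pre- and Post-activation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a sigmoid generalized linear model with standard Gaussian covariates can be recovered when noise enters both before and after the activation. Dey, Mukhoty and Kar obtained root-$n$ recovery for their \agg{} method under small post-activation noise, and asked about pre-activation noise and thresholded labels. Either kind of noise alone permits root-$n$ recovery. We show that together they rule it out for every estimator, however small their amplitudes. We assume that the model norm lies in a fixed interval $[r,R]$ with $0<r<R$, and that the pre-activation noise is centered, independent of the covariates and of unknown law. The post-activation noise is bounded, conditionally unbiased and keeps labels in $[0,1]$, and its unknown law may depend on the covariates and the first noise. In fixed dimension, the minimax error is then $n^{-r^2/(2r^2+\varsigma^2)+o(1)}$ for $\varsigma$-sub-Gaussian pre-activation noise and $n^{-1/2}\exp((1+o(1))(\ln\ln n)^2/r^2)$ for bounded pre-activation noise. A dimension $d\le n$ adds a term $\sqrt{d/n}$. The same rates hold for binary labels, that is, for logistic regression with an unobserved random intercept. They are attained by \alg{} (Outer-tail Logistic InversiOn), an explicit estimator that is given $r$, $R$ and the noise class.
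\end{abstract}

\section{Introduction}
\label{sec:intro}

A generalized linear model (GLM) with the sigmoid activation $\sigma(z)=1/(1+e^{-z})$ maps a covariate $\vx\in\bR^d$ to $\sigma(\vx^\top\vwo)$, where $\vwo$ is the \emph{gold} model. Noise can enter in two places:
\begin{equation}
y=\sigma(\vx^\top\vwo+\epsilon)+\xi .
\label{eq:model}
\end{equation}
The \emph{pre-activation} noise $\epsilon$ accounts for effects such as unrecorded features. The \emph{post-activation} noise $\xi$ accounts for the way a label is measured, rounded or sampled.

Dey, Mukhoty and Kar \cite{DMK} analyze their graduated optimization method \agg{} under each kind of noise separately. For small post-activation noise they bound the error by a multiple of $\sqrt{d/n}$. For sub-Gaussian pre-activation noise their bound is proportional to the noise level and does not vanish with $n$, although their experiments suggest that it might. Their open directions include consistent recovery under weak pre-activation noise and recovery from thresholded labels. This paper asks how far their $\sqrt{d/n}$ guarantee can be extended in these directions by any algorithm.

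\noindent\textbf{Key Idea.} \agg{} lowers the \emph{temperature} $\tau$ of the activation $z\mapsto\sigma(\tau z)$. On average, this has exactly the effect of adding a certain pre-activation noise with exponential tails. Shrinking $\vwo$ can therefore be mistaken for noise, unless the data reveal a tail that the noise class forbids. Seeing the tail at a location $T$ takes samples with $|\vx^\top\vwo|\approx T$, and these are rare. For sub-Gaussian noise the tail becomes forbidden only at $T\asymp\sqrt{\ln n}$. For bounded noise it is forbidden at once. However, since $\sigma$ is analytic in a strip, bounded noise can imitate the tail up to $T\approx2\ln\ln n$, and no further.

\noindent\textbf{Contributions.} The main result is a minimax lower bound for \eqref{eq:model} with Gaussian covariates (Theorem~\ref{thm:lower}). It holds for binary labels. It also holds for post-activation noise of any fixed positive amplitude, provided its law may depend on $(\vx,\epsilon)$. The estimator \alg{} matches the bound, including the constants in the exponents (Theorem~\ref{thm:upper} and Table~\ref{tab:rates}). In particular, for sub-Gaussian noise no polynomial rate holds uniformly over the ball $\norm{\vwo}_2\le R$ used in \cite{DMK}. We also record that the stationary points of the \agg{} objective at a fixed temperature are inconsistent under every nonzero symmetric pre-activation noise.

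\begin{table}[t]
\centering
\caption{Recovery error in fixed dimension for Gaussian covariates and $r\le\norm{\vwo}_2\le R$. The first row is an elementary upper bound. The other two are the minimax rates proved here for the model in Definition~\ref{def:model}.}
\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
Noise & Error\\
\midrule
Pre-activation only, or post-activation only & $O(n^{-1/2})$\\
Both, with bounded $\epsilon$ & $n^{-1/2}\exp\big((1+o(1))(\ln\ln n)^2/r^2\big)$\\
Both, with $\varsigma$-sub-Gaussian $\epsilon$ & $n^{-r^2/(2r^2+\varsigma^2)+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\label{sec:related}

\noindent\textbf{Learning Sigmoid Models.} When $\E[y\mid\vx]=\sigma(\vx^\top\vwo)$, descent on the squared loss achieves parametric rates up to logarithmic factors \cite{MBM,DMK}. Chen and Mazumdar \cite{CM} study the minimax dependence on $\norm{\vwo}_2$ in well-specified logistic regression with Gaussian design. Pre-activation noise destroys this form of the conditional mean. The direction of $\vwo$ remains easy to estimate, as Brillinger \cite{Bri} observed, and the first stage of \alg{} uses his observation. The difficulty lies in the norm.

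\noindent\textbf{Unobserved Heterogeneity.} In statistics, $\epsilon$ is called a random intercept, an omitted covariate or a Berkson error. It is classical that ignoring it shrinks logistic coefficients \cite{GWP,ZLA}, and Proposition~\ref{prop:agglio} is an instance of this effect. Shklyar \cite{Shk} studies identifiability under Gaussian Berkson errors. Yang and Wu \cite{YW} obtain minimax risks for logistic regression with Gaussian measurement error and unknown variances. In both works the noise law is parametric. We know of no earlier minimax rate for the logistic slope when each draw of a nonparametric bounded or sub-Gaussian intercept yields a single label.

\noindent\textbf{Semiparametric Mixtures.} The closest results are due to Ishwaran. He found optimal rates for the structural parameter of a Weibull mixture under a moment condition on the mixing law \cite{Ish96}, and showed that root-$n$ rates fail in many mixtures of exponential families \cite{Ish99}. In the Weibull model too, a change of parameter can be absorbed by the mixing law \cite{Jew}. Butucea and Matias \cite{BM} obtain logarithmic rates for an unknown noise scale in deconvolution. Khan and Tamer \cite{KT} show how rates can depend on the relative tails of covariates and errors. These works treat other models and do not give the rates in Table~\ref{tab:rates}.

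\noindent\textbf{Techniques.} We use several classical tools: self-decomposability of the logistic law \cite{SvH}, inversion of the Stieltjes transform \cite{Wid}, interpolation by Blaschke products \cite{Wal}, and the mean-preserving spreads of Chacon and Walsh \cite{CW}. Matching moments by Gauss quadrature \cite{Sze} is also familiar in mixture estimation \cite{WY}.

\section{Problem Setting}
\label{sec:setting}

Fix $0<r<R$, a pre-activation noise level $\varsigma>0$ and a post-activation amplitude $\eta\in(0,1]$. The sub-Gaussian class $\cG_\varsigma$ contains the laws with $\E e^{\lambda\epsilon}\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda\in\bR$. (The convention in \cite{DMK} omits the factor $1/2$.) The bounded class $\cB_\varsigma$ contains the centered laws on $[-\varsigma,\varsigma]$. Hoeffding's lemma gives $\cB_\varsigma\subset\cG_\varsigma$.

\begin{definition}[Noise Model and Minimax Error]
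\label{def:model}
Let $\cD$ be $\cG_\varsigma$ or $\cB_\varsigma$. An \emph{instance} consists of a model with $r\le\norm{\vwo}_2\le R$ and a joint law of $(\vx,\epsilon,\xi)$ such that
\begin{enumerate}[nosep]
\item $\vx\sim\cN(\mathbf 0,I_d)$, and $\epsilon$ is independent of $\vx$ with law in $\cD$;
\item $\E[\xi\mid\vx,\epsilon]=0$ and $|\xi|\le\eta$, and the label $y$ in \eqref{eq:model} lies in $[0,1]$.
\end{enumerate}
An estimator $\hat\vw$ sees $n$ independent copies of $(\vx,y)$. The minimax error is
\[
\risk_{n,d}(\cD)=\inf_{\hat\vw}\ \sup_{\text{instances}}\E\norm{\hat\vw-\vwo}_2 .
\]
In the \emph{binary} setting we take $\eta=1$ and allow only instances with $y\in\{0,1\}$.
\end{definition}

Some dependence of $\xi$ on $(\vx,\epsilon)$ is unavoidable, since the clean label comes arbitrarily close to $0$ and $1$. In the binary setting the law of $\xi$ is completely determined: $\bP(y=1\mid\vx,\epsilon)=\sigma(\vx^\top\vwo+\epsilon)$. Such labels arise if we add independent uniform noise on $[-\frac12,\frac12]$ after the activation and then threshold at $\frac12$.

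\begin{definition}[Tail Location and Inflation Factor]
\label{def:T}
Let
\[
T_n=\begin{cases}\sqrt{\dfrac{2r^2\varsigma^2\ln n}{2r^2+\varsigma^2}}&\text{for }\cG_\varsigma,\\[2ex] 2\ln\ln n&\text{for }\cB_\varsigma,\end{cases}
\qquad\qquad \Pi_n=\exp\Big(\frac{T_n^2}{4r^2}\Big).
\]
\end{definition}
For $\cB_\varsigma$ this gives $\Pi_n=\exp((\ln\ln n)^2/r^2)$. For $\cG_\varsigma$ it gives
\begin{equation}
\Pi_n/\sqrt n=\exp\big(-T_n^2/(2\varsigma^2)\big)=n^{-r^2/(2r^2+\varsigma^2)}.
\label{eq:balance}
\end{equation}
Our bounds involve an arbitrary slack $\iota\in(0,1)$. Positive constants $c,C$ may change between lines and may depend on $r,R,\varsigma,\eta,\iota$, but not on $n$, $d$ or the instance. The same holds for asymptotic notation and for the phrase ``$n$ large''.

The following classical identity underlies both the upper and the lower bound.

\begin{lemma}[Lowering the Temperature Adds Noise]
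\label{lem:temp}
For $a=1+\delta>1$, the function
\[
k_a(x)=\frac{\sin(\pi/a)}{2\pi\,(\cosh(x/a)+\cos(\pi/a))}
\]
is the density of a symmetric random variable $W_a$, and $\sigma(z/a)=\E\,\sigma(z+W_a)$ for all $z\in\bR$. For $a\le A$, with constants depending only on $A$,
\begin{equation}
c\,\delta e^{-|x|/a}\le k_a(x)\le \frac{a\delta}{x^2}\quad(x\ne0),\qquad k_a(x)\le C\delta e^{-|x|/a}\quad(|x|\ge1).
\label{eq:k}
\end{equation}
\end{lemma}
\begin{proof}
The standard integral $\int_\bR\frac{\cos(sx)\,dx}{\cosh x+\cos\vartheta}=\frac{2\pi\sinh(\vartheta s)}{\sin\vartheta\,\sinh(\pi s)}$, valid for $0<\vartheta<\pi$, shows that $k_a$ has Fourier transform $a\sinh(\pi s)/\sinh(a\pi s)$. This equals $1$ at $s=0$. A variable $L$ with distribution function $\sigma$ has characteristic function $\pi s/\sinh(\pi s)$. So $aL$ has the law of the independent sum $L+W_a$, and the identity follows by symmetry of $W_a$. For \eqref{eq:k}, use $c\delta\le\sin(\pi/a)=\sin(\pi\delta/a)\le\pi\delta/a$ and $\cosh t-1\ge t^2/2$.
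\end{proof}

\section{\alg: Method Description}
\label{sec:method}

\begin{algorithm}[t]
\caption{\alg{} Pseudocode}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE Data $\{(\vx_i,y_i)\}_{i=1}^n$, norm bounds $r,R$, location $T_n$, parameters $\alpha>1$ and $\beta\in(\frac1{2\alpha},\frac12)$
\ENSURE An estimate $\hat\vw$
\STATE Split the indices into sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, and set $T\leftarrow\alpha T_n$
\STATE $\hat\vv\leftarrow|I_1|^{-1}\sum_{i\in I_1}y_i\vx_i$ and $\hat\vu\leftarrow\hat\vv/\norm{\hat\vv}_2$ \COMMENT{any unit vector if $\hat\vv=\mathbf 0$}
\STATE Form $\hat\Psi(\theta)=|I_2|^{-1}\sum_{i\in I_2}y_i\,\psi_\theta(\vx_i^\top\hat\vu)$ with $\psi_\theta$ from \eqref{eq:psi}
\STATE Let $\hat\theta$ be the smallest minimizer of $\max\{\hat\Psi(\theta),0\}-e^{-2T}\theta$ over $[r/\alpha,R]$
\STATE \textbf{return} $\hat\vw=\hat\theta\,\hat\vu$
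\end{algorithmic}
\end{algorithm}

\alg{} first estimates the direction of $\vwo$. For each candidate norm $\theta$, it then measures how much noise near a distant point $T$ would be needed to explain the labels. The measurement uses the following functions, defined for $0<\beta<\frac12$:
\[
h(x)=e^{-\cosh\beta x},\qquad g(u)=-\frac1\pi\operatorname{Im}h(u+i\pi)=\frac1\pi\,e^{-\cos(\beta\pi)\cosh\beta u}\,\sin\big(\sin(\beta\pi)\sinh\beta u\big).
\]
Since $\cos(\beta\pi)>0$, we have $|g(u)|+|g'(u)|\le C\exp(-ce^{\beta|u|})$.

\begin{lemma}[Inversion]
\label{lem:inv}
For every $x\in\bR$, $\int_\bR g(u)\,\sigma(u+x)\,du=h(x)$.
\end{lemma}
\begin{proof}
Let $F(\omega)=\sigma(\omega+x)h(\omega-i\pi)$ on the strip $0\le\operatorname{Im}\omega\le2\pi$. It decays rapidly and uniformly at both ends because $\beta<\frac12$. Its only pole is at $-x+i\pi$, with residue $h(-x)=h(x)$. Since $\sigma$ has period $2\pi i$, we have $F(u)-F(u+2\pi i)=2\pi i\,g(u)\sigma(u+x)$ for real $u$. The residue theorem gives the claim.
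\end{proof}

With $\varphi$ the standard normal density, define the weights
\begin{equation}
\psi_\theta(t)=\theta\,g(\theta t+T)/\varphi(t).
\label{eq:psi}
\end{equation}

\begin{lemma}[Overestimating the Norm Creates a Tail]
\label{lem:psi}
Suppose $t\sim\cN(0,1)$, $y\in[0,1]$ and $\E[y\mid t]=\E_{\epsilon'}\sigma(\theta_0t+\epsilon')$. Here $\theta_0\in[r/\alpha,R]$, and $\epsilon'$ is independent of $t$ with $\E\epsilon'^2\le\varsigma^2+R^2$. Let $\Psi(\theta)=\E[y\,\psi_\theta(t)]$. Then $\Psi(\theta_0)=\E h(\epsilon'-T)$, and for large $T$,
\[
\Psi(\theta)\ge2e^{-2T}(\theta-\theta_0)\qquad\text{for all }\theta\in[\theta_0,R].
\]
\end{lemma}
\begin{proof}
Put $a=\theta/\theta_0\in[1,\alpha R/r]$ and $W_1=0$. Substituting $u=\theta t+T$ and applying Lemmas~\ref{lem:temp} and~\ref{lem:inv},
\[
\Psi(\theta)=\E\int g(u)\,\sigma\Big(\frac{u-T+a\epsilon'}a\Big)du=\E\,h(a\epsilon'+W_a-T).
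\]
With probability at least $\frac12$ we have $|a\epsilon'|\le C$. As $h$ is positive, \eqref{eq:k} gives for $a>1$
\[
\Psi(\theta)\ge\frac12\inf_{|x|\le C}\int_{-1}^1h(v)\,k_a(v+T-x)\,dv\ge c\,(a-1)e^{-T}.
\]
Since $a-1\ge(\theta-\theta_0)/R$, the claim follows for large $T$.
\end{proof}

\noindent\textbf{Summary of \alg.} At the correct norm, $\Psi$ is nearly zero because the true noise has light tails. Beyond the correct norm it grows at least linearly. Algorithm~\ref{algo:main} therefore looks for the largest $\theta$ at which the empirical version of $\Psi$ is still small. This is a one-dimensional search.

\noindent\textbf{Hyperparameters.} The parameter $\alpha$ sets the slack in the exponent and can be taken close to $1$. The restriction $\beta<\frac12$ comes from the poles of $\sigma$ at $\pm i\pi$. It is the source of the factor $2$ in $T_n=2\ln\ln n$, and the lower bound shows that no other method improves this factor.

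\section{Theoretical Guarantees}
\label{sec:analysis}

We first treat a single source of noise, which is elementary, and then both sources together. The following bound is used in both parts. Gaussian integration by parts gives $\E[y\vx]=m\vwo$ with $m=\E\sigma'(\vx^\top\vwo+\epsilon)$. We have $m\ge c$, since $\vx^\top\vwo+\epsilon$ has second moment at most $R^2+\varsigma^2$. Write $\vu=\vwo/\norm{\vwo}_2$. From $\E\norm{y\vx}_2^2\le d$ and $\norm{\hat\vu-\vu}_2\le2\norm{\hat\vv-m\vwo}_2/(mr)$ we get
\begin{equation}
\E\norm{\hat\vv-m\vwo}_2+\E\norm{\hat\vu-\vu}_2\le C\sqrt{d/n}.
\label{eq:dir}
\end{equation}

\subsection{One Source of Noise}
\label{sec:one}

If $\epsilon\equiv0$, then $\norm{\E[y\vx]}_2=\E[G\sigma(\theta G)]$ with $G\sim\cN(0,1)$ and $\theta=\norm{\vwo}_2$. This function of $\theta$ has derivative at least $c$ on $[r,R]$. Inverting it and using \eqref{eq:dir} gives error $O(\sqrt{d/n})$.

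For general $\epsilon$, the identity $\sigma'=\sigma(1-\sigma)$ gives $m=\E[y(1-y)]+\E\xi^2$. So whenever $\E\xi^2$ is known, and in particular when $\xi\equiv0$, we can estimate $m$ at rate $n^{-1/2}$. Dividing $\hat\vv$ by this estimate, truncated below at $c$, again gives error $O(\sqrt{d/n})$.

Consistent recovery under pre-activation noise alone is thus easy. It is not achieved, however, by the graduated objective of \cite{DMK},
\[
\cL_\tau(\vw)=\frac1n\sum_{i=1}^n\big(\sigma(\tau\sigma^{-1}(y_i))-\sigma(\tau\vx_i^\top\vw)\big)^2 .
\]

\begin{proposition}
\label{prop:agglio}
Fix $\tau\in(0,1]$ and an instance with $\xi\equiv0$ whose noise $\epsilon$ is symmetric and not almost surely zero. There is a ball around $\vwo$, not depending on $n$, that almost surely contains no stationary point of $\cL_\tau$ for all sufficiently large $n$.
\end{proposition}
\begin{proof}
Let $z=\tau\vx^\top\vwo$. We have $\sigma(z+v)+\sigma(z-v)=1+\sinh z/(\cosh z+\cosh v)$. By symmetry of $\epsilon$ and the law of large numbers,
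\[
\vwo^\top\nabla\cL_\tau(\vwo)\ \longrightarrow\ \E\Big[z\,\sigma'(z)\sinh z\,\Big(\frac1{\cosh z+1}-\frac1{\cosh z+\cosh\tau\epsilon}\Big)\Big]>0 .
\]
The Hessian of $\cL_\tau$ has norm at most $\frac Cn\sum_i\norm{\vx_i}_2^2$ everywhere, and this converges to a finite limit. So the gradient eventually stays nonzero on a fixed ball.
\end{proof}

\subsection{Both Sources of Noise}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Fix $0<r<R$, $\varsigma>0$, $\eta\in(0,1]$ and $\iota\in(0,1)$, and let $\cD$ be $\cG_\varsigma$ or $\cB_\varsigma$. For all large $n$ and all $1\le d\le n$,
\[
\risk_{n,d}(\cD)\ \ge\ c\,\frac{\sqrt d+\Pi_n^{1-\iota}}{\sqrt n}.
\]
The bound also holds in the binary setting.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses only symmetric laws for $\epsilon$, so assuming symmetry does not help. The next theorem shows that the bound is sharp.

\begin{theorem}[Upper Bound]
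\label{thm:upper}
In the setting of Theorem~\ref{thm:lower}, run Algorithm~\ref{algo:main} with fixed parameters $\alpha,\beta$ such that $\alpha^4<1+\iota$. For all large $n$, all $1\le d\le n$ and every instance,
\[
\E\norm{\hat\vw-\vwo}_2\ \le\ C\,\frac{\sqrt d+\Pi_n^{1+\iota}}{\sqrt n}.
\]
Here $C$ and the threshold on $n$ may also depend on $\alpha$ and $\beta$.
\end{theorem}
\begin{proof}
Condition on $\hat\vu$. Put $\theta_0=\hat\vu^\top\vwo$ and $\nu=\norm{\vwo-\theta_0\hat\vu}_2$, so that $\nu\le R\min\{1,\norm{\hat\vu-\vu}_2\}$. If $\theta_0<r/\alpha$, then $\norm{\hat\vu-\vu}_2\ge1-1/\alpha$ and the error is at most $2R\le C\norm{\hat\vu-\vu}_2$. Assume from now on that $\theta_0\ge r/\alpha$.

For a sample in $I_2$, write $t=\vx^\top\hat\vu$ and $\vx^\top\vwo=\theta_0t+\nu G$, where $G$ is standard normal and independent of $(t,\epsilon)$. Lemma~\ref{lem:psi} applies with $\epsilon'=\epsilon+\nu G$. Let $Z$ be the supremum of $|\hat\Psi-\Psi|$ on $[r/\alpha,R]$. Comparing $\hat\theta$ with $\theta_0$ gives
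\[
\max\{\hat\Psi(\hat\theta),0\}-e^{-2T}(\hat\theta-\theta_0)\le\Psi(\theta_0)+Z .
\]
If $\hat\theta\le\theta_0$, the left side is at least $e^{-2T}|\hat\theta-\theta_0|$. Otherwise it is at least $e^{-2T}|\hat\theta-\theta_0|-Z$ by Lemma~\ref{lem:psi}. Hence
\begin{equation}
|\hat\theta-\theta_0|\le e^{2T}\big(\Psi(\theta_0)+2Z\big).
\label{eq:basic}
\end{equation}

\emph{Bias.} Let $S=\beta^{-1}\ln(2\ln n)$, so that $h\le1/n$ outside $(-S,S)$. Then
\[
\Psi(\theta_0)=\E h(\epsilon+\nu G-T)\le\frac1n+\bP(\nu G>T^{3/4})+\bP(\epsilon>T-T^{3/4}-S).
\]
The middle term is zero if $\nu=0$. If $0<\nu\le R$ and $T$ is large, it is at most $\exp(-T^{3/2}/(2\nu^2))\le e^{-2T}e^{-1/\nu^2}\le e^{-2T}\nu$. For $\cB_\varsigma$ the last term vanishes for large $n$, because $2\alpha>1/\beta$. For $\cG_\varsigma$ it is at most $\bP(\epsilon>T_n)\le\Pi_n/\sqrt n$ for large $n$, by \eqref{eq:balance}.

\emph{Fluctuation.} For $\theta\in[r/\alpha,R]$, the substitution $u=\theta t+T$ gives
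\[
\E\big[\psi_\theta(t)^2+(\partial_\theta\psi_\theta(t))^2\big]\le C\int(T+|u|)^2\exp\Big(\frac{\alpha^2(T+|u|)^2}{2r^2}-ce^{\beta|u|}\Big)du\le\exp\Big(\frac{\alpha^2T^2}{2r^2}+O(T\ln T)\Big).
\]
The last step uses $\sup_u\{CT|u|-\frac c2e^{\beta|u|}\}=O(T\ln T)$. Now $Z\le|(\hat\Psi-\Psi)(R)|+\int_{r/\alpha}^R|(\hat\Psi-\Psi)'(\theta)|\,d\theta$. Bounding the mean of each absolute value by a standard deviation yields $\E Z\le n^{-1/2}\Pi_n^{\alpha^4+o(1)}$.

Since $e^{2T}=\Pi_n^{o(1)}$, \eqref{eq:basic} now gives $\E[\,|\hat\theta-\theta_0|\mid\hat\vu\,]\le\nu+\Pi_n^{1+\iota}/\sqrt n$ for large $n$. Finally $\norm{\hat\vw-\vwo}_2\le|\hat\theta-\theta_0|+\nu$. Averaging over $\hat\vu$ with \eqref{eq:dir} completes the proof.
\end{proof}

For fixed $d$, letting $\iota\to0$ in the two theorems gives the rates in Table~\ref{tab:rates}. Neither exponent depends on $\eta$, and the exponent for bounded noise does not depend on $\varsigma$ either. These statements are asymptotic: the constants and the threshold on $n$ do depend on the amplitudes.

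\begin{corollary}[No Polynomial Rate on a Ball]
Fix $d,R,\varsigma,\eta$ and $p>0$. Take $\cD=\cG_\varsigma$ and replace the norm constraint in Definition~\ref{def:model} by $\norm{\vwo}_2\le R$. Then the minimax error exceeds $n^{-p}$ for all sufficiently large $n$, also in the binary setting.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $r<R$ so small that $r^2/(2r^2+\varsigma^2)<p$, and with $\iota$ small enough.
\end{proof}

\section{Conclusion and Future Work}

For sigmoid models with Gaussian covariates, the root-$n$ guarantee under post-activation noise does not survive pre-activation noise of unknown law. This paper identified the loss, with sharp constants in the exponent, for bounded and for sub-Gaussian noise. Questions left open include \textbf{1)} finding the lower-order terms in the exponents, \textbf{2)} adapting to unknown $r$ and $\varsigma$, \textbf{3)} treating labels binned by a known rule into three or more classes, which our lower bound does not cover, and \textbf{4)} handling softplus, SiLU and non-Gaussian covariates.

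\appendix

\section{Construction of Hard Instances and Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix $\alpha>1$ with $\alpha^{-2}>1-\iota$. In this appendix $n$ is large and
\[
T=T_n/\alpha,\qquad\delta=\Pi_n^{1-\iota}/\sqrt n,\qquad a=1+\delta,\qquad K=\lceil T/r^2\rceil,\qquad\Delta=\eta/4 .
\]
Thus $T$ now lies slightly below $T_n$. For both noise classes $\delta\to0$ and $\ln(1/\delta)\asymp\ln n$.

We compare the models $\vw_0=r\mathbf e_1$ and $\vw_1=ar\mathbf e_1$, with symmetric noises $\epsilon_0$ and $\epsilon_1$ to be constructed. Write $z=\vx^\top\vw_1\sim\cN(0,a^2r^2)$. Given $z$, the labels before post-activation noise and the difference of their means are
\[
p_0=\sigma(z/a+\epsilon_0),\qquad p_1=\sigma(z+\epsilon_1),\qquad D(z)=\E[p_1-p_0\mid z].
\]
We will choose the noises so that, for all $z$,
\begin{equation}
|D(z)|\le C\delta\,\big(\chi(z)+e^{-T^3}\big),\qquad\text{where }\chi(z)=e^{-K(T-|z|)_+}.
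\label{eq:target}
\end{equation}
The proof has six steps.
\begin{enumerate}[leftmargin=4\parindent]
\item[\textbf{Step 1}:] Move the tails of $W_a$ to just beyond $\pm T$ while barely changing the mean label for $|z|<T$.
\item[\textbf{Step 2}:] Obtain \eqref{eq:target} with two sub-Gaussian noises.
\item[\textbf{Step 3}:] Obtain \eqref{eq:target} with two bounded noises.
\item[\textbf{Step 4}:] Choose post-activation noise that hides almost everything except the conditional mean.
\item[\textbf{Step 5}:] Show that $n$ samples cannot separate the two instances.
\item[\textbf{Step 6}:] Add the term $\sqrt{d/n}$.
\end{enumerate}
For laws $P,Q$ let $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bound $\mathrm{TV}(P^n,Q^n)^2\le n\,\Hel^2(P,Q)$ \cite[Section 2.4]{Tsy}. We also use
\begin{equation}
\sup_v|\sigma(v/a)-\sigma(v)|\le\delta,\qquad\bP(|W_a|>t)\le4\delta/t\quad(t>0).
\label{eq:easy}
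\end{equation}
These follow from $|v|\sigma'(v)\le1$ and from \eqref{eq:k}, respectively.

\subsection{Step 1: Folding the Tails}

\begin{lemma}[Folding]
\label{lem:fold}
Let $\ell\ge1$, and let $U$ be symmetric and independent of $W_a$ with $|U|\le\ell-1$. Put $V=U+W_a$. There is a symmetric variable $V'$, called the \emph{fold of $V$ at $\ell$}, such that $V'=V$ when $|V|\le\ell$, and $\ell<|V'|\le\ell+C\ln K$ otherwise. For all $z$,
\[
|\E\sigma(z+V')-\E\sigma(z+V)|\le C\delta\,e^{-K(\ell-|z|)_+}.
\]
\end{lemma}
\begin{proof}
For $x\ge\ell$ we have $x-U\ge1$. By \eqref{eq:k}, the density of $V$ at $x$ is within constant factors of $\delta e^{-x/a}\,\E e^{U/a}$. Let $Q$ have the conditional law of $e^{\ell-V}$ given $V>\ell$. Its density on $(0,1)$ is within constant factors of $q^{1/a-1}$. Since $a\le2$, this density lies between $c$ and $Cq^{-1/2}$.

Gauss quadrature \cite[Section 3.4]{Sze} provides a variable $Q'$, supported on $K$ points $q_1,\dots,q_K\in(0,1)$ of positive probability, whose moments agree with those of $Q$ up to degree $2K-1$. We bound these points from below. Let $P$ be a nonzero polynomial of degree $K-1$ that vanishes at all of them except $q_j$. Then
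\[
q_j=\E[QP(Q)^2]\,/\,\E[P(Q)^2].
\]
Expanding $P$ in Legendre polynomials gives $\sup_{[0,1]}P^2\le K^2\int_0^1P^2\le CK^2\,\E P(Q)^2$. Therefore
\[
\E[P(Q)^2;\,Q<q]\le CK^2\sqrt q\ \E P(Q)^2 .
\]
For $q=cK^{-4}$ with $c$ small, this is at most $\frac12\E P(Q)^2$. Hence $q_j\ge\frac c2K^{-4}$.

Take $Q'$ independent of $(U,W_a)$, and on $\{|V|>\ell\}$ set $V'=\operatorname{sign}(V)(\ell-\ln Q')$. This variable is symmetric and has the stated range.

For $z\le\ell$ and $q\in(0,1)$ we have $\sigma(z-\ell+\ln q)=qe^{z-\ell}/(1+qe^{z-\ell})$. By the geometric series, this is within $e^{-K(\ell-z)}$ of a polynomial in $q$ of degree less than $K$. So its expectations under $Q$ and $Q'$ differ by at most $2e^{-K(\ell-z)_+}$, a bound that is trivial for $z>\ell$. This controls the event $V<-\ell$. The event $V>\ell$ is the same with $-z$ in place of $z$, since $\sigma(v)=1-\sigma(-v)$. The two events have total probability at most $\bP(|W_a|>1)\le4\delta$.
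\end{proof}

\subsection{Step 2: Sub-Gaussian Noise}

Let $\gamma=\delta T^4$, which tends to $0$. Generate $(\epsilon_0,\epsilon_1)$ jointly from one of two branches.
\begin{itemize}
\item \emph{Common branch}, with probability $1-\gamma$. Put $U=0$ and $\epsilon_0=0$. Let $\epsilon_1$ be the fold of $W_a$ at $T$.
\item \emph{Rare branch}, with probability $\gamma$. Draw $U$ uniformly from $[-T-2\sqrt T,\,T+2\sqrt T]$ and put $\epsilon_0=U/a$. Let $\epsilon_1$ be the fold of $U+W_a$ at $T+3\sqrt T$.
\end{itemize}
The rare branch is needed only in Step 4. In either branch, Lemma~\ref{lem:temp} gives $\E\sigma(z/a+\epsilon_0)=\E\sigma(z+U+W_a)$ for each $z$. Lemma~\ref{lem:fold} then gives \eqref{eq:target}.

It remains to check that both laws lie in $\cG_\varsigma$. They are symmetric and bounded by $M=T+4\sqrt T$. By \eqref{eq:k} and \eqref{eq:easy},
\[
\E\epsilon_j^2\le\gamma M^2+\E[W_a^2;\,|W_a|\le1]+M^2\,\bP(|W_a|>1)\le C\delta T^6 .
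\]
By \eqref{eq:balance}, $\delta\le\exp(-\alpha^2T^2/(2\varsigma^2))$. Since $\alpha>1$, it follows that $\E\epsilon_j^2\le\varsigma^2e^{-M^2/(2\varsigma^2)}$ for large $n$. Using $x^{k-1}e^{-x}\le(k-1)!$ with $x=M^2/(2\varsigma^2)$, we get for every $k\ge1$
\[
\E\epsilon_j^{2k}\le M^{2k-2}\varsigma^2e^{-M^2/(2\varsigma^2)}\le\varsigma^{2k}\,2^{k-1}(k-1)!\le\varsigma^{2k}(2k-1)!!\,.
\]
The even moments are thus at most those of $\cN(0,\varsigma^2)$, and the odd moments vanish. Hence $\E e^{\lambda\epsilon_j}\le e^{\lambda^2\varsigma^2/2}$.

\subsection{Step 3: Bounded Noise}

Let $b=\min\{\varsigma,\Delta/2\}$ and $J=[-b/4,b/4]$. Fix $\kappa\in(\frac14,\frac\alpha4)$. The next lemma imitates a distant noise value by a signed density on $J$.

\begin{lemma}[Interpolation]
\label{lem:interp}
For each integer $N\ge1$ and each $x\in\bR$ there is a function $\rho_x:J\to\bR$, jointly measurable in $x$ and its argument, with $\int_J\rho_x=1$, $|\rho_x|\le C^N$ and
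\[
\sup_{z\in\bR}\Big|\sigma(z+x)-\int_J\sigma(z+v)\rho_x(v)\,dv\Big|\le C\exp\big(-cNe^{-2\kappa|x|}\big).
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$ take the nodes $v_j=-\frac b4+(j-1+t)\frac b{2N}$ for $j=1,\dots,N$. Let
\[
B(\omega)=\prod_{j=1}^N\tanh\kappa(\omega-v_j)\qquad\text{on the strip }|\operatorname{Im}\omega|\le\frac\pi{4\kappa}.
\]
The function $B$ is analytic there and has simple zeros exactly at the nodes. Its modulus equals $1$ on the boundary and tends to $1$ at both ends.

Let $F$ be either $\sigma(z+\cdot)$ or the constant $1$. Since $\pi/(4\kappa)<\pi$, the function $F$ is analytic and bounded on the strip, uniformly in $z\in\bR$. The integral of
\[
\frac{\kappa F(\omega)}{B(\omega)\sinh\kappa(\omega-x)}
\]
over the boundary is bounded by a constant, because $|\sinh\kappa(\omega-x)|^2=\sinh^2\kappa(\operatorname{Re}\omega-x)+\frac12$ there. When $x$ is not a node, summing the residues and multiplying by $B(x)$ gives
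\[
\Big|F(x)-\sum_{j=1}^N\lambda_jF(v_j)\Big|\le C|B(x)|,\qquad\lambda_j=\frac1{\cosh\kappa(x-v_j)}\prod_{l\ne j}\frac{\tanh\kappa(x-v_l)}{\tanh\kappa(v_j-v_l)}.
\]
By continuity this holds for all $x$. We have $|\lambda_j|\le C^N$, since
\[
\prod_{l\ne j}|\tanh\kappa(v_j-v_l)|\ge(c/N)^{N-1}(j-1)!\,(N-j)!\ge C^{-N}.
\]
Also $\tanh s\le1-e^{-2s}$ for $s\ge0$, so $|B(x)|\le\exp(-Ne^{-2\kappa(|x|+b)})$.

Now average the signed measure with masses $\lambda_j$ at $v_j$ over uniform $t\in[0,1]$. The result has a density on $J$ bounded by $2NC^N/b$ and satisfies the same error bound. The case $F=1$ shows that its total mass differs from $1$ by at most this error. Adding a constant on $J$ makes the mass exactly $1$ and at most doubles the error bound.
\end{proof}

Let $U$ be uniform on $[-b/2,b/2]$, put $\epsilon_0=U/a$, and let $V'$ be the fold of $U+W_a$ at $T$. By \eqref{eq:easy}, $\bP(|V'|>b)\le C\delta$, and the density of $V'$ on $J$ is at least $\bP(|W_a|\le b/4)/b\ge1/(2b)$. Define a signed measure of total mass $1$ on $[-b,b]$ by
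\[
\mu(dv)=\bP(V'\in dv,\ |V'|\le b)+\mathbf 1_J(v)\,\E\big[\rho_{V'}(v);\,|V'|>b\big]\,dv .
\]
Take $N=\lfloor c_1\ln(1/\delta)\rfloor$ with $c_1>0$ small enough that $\delta C^N\le\sqrt\delta$. The second term then has density $O(\sqrt\delta)$, so $\mu$ is a probability measure for large $n$.

We have $2\kappa|V'|\le2\kappa(T+C\ln K)=(4\kappa/\alpha+o(1))\ln\ln n$. Since $4\kappa<\alpha$ and $N\asymp\ln n$, it follows that $Ne^{-2\kappa|V'|}\ge(\ln n)^c$, which is much larger than $T^3$. Lemma~\ref{lem:interp} gives
\[
\sup_z\Big|\int\sigma(z+v)\,\mu(dv)-\E\sigma(z+V')\Big|\le C\delta e^{-T^3}.
\]
The reflection of $\mu$ satisfies the same bound, because $V'$ is symmetric and $\sigma(z-v)=1-\sigma(-z+v)$. Let the law of $\epsilon_1$ be the average of $\mu$ and its reflection. Then $\epsilon_0$ and $\epsilon_1$ are symmetric and bounded by $b\le\varsigma$. Lemmas~\ref{lem:temp} and~\ref{lem:fold} together with the last display give \eqref{eq:target}.

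\subsection{Step 4: Choosing the Post-activation Noise}

Fix $z$; all probabilities in this step are conditional on it. We construct labels $Y_0,Y_1\in[0,1]$ with $\E[Y_j\mid\epsilon_j]=p_j$ and $|Y_j-p_j|\le\eta$ whose laws satisfy
\begin{equation}
\Hel^2(Y_0,Y_1)\le Ce^{|z|}\big(D(z)^2+\delta^2T^6\,\mathbf 1\{|z|>T\}\big).
\label{eq:hel}
\end{equation}
The construction is explicit and measurable in $z$.

\noindent\textbf{The Grid.} In the binary setting the grid is $\{0,1\}$. Otherwise it consists of $0$, $1$ and the \emph{interior points}, which are the numbers $\sigma(z)+(k+\frac12)\Delta$, $k\in\mathbb Z$, that lie in $[\Delta,1-\Delta]$. Its gaps then lie between $\Delta$ and $2\Delta$. Let $[s_-,s_+]$ be the cell that contains $\sigma(z)$. Obtain $Y_j$ by rounding $p_j$ at random to an endpoint of its cell, preserving the mean.

If $|\epsilon_j|\le\Delta/2$, then $|p_j-\sigma(z)|\le\Delta/8+\delta\le\Delta/4$. In that case $p_j$ lies in $[s_-,s_+]$, at distance at least $\Delta/4$ from every interior point and at least $ce^{-|z|}$ from $0$ and $1$. In Steps 2 and 3 we have $\bP(|\epsilon_0|\le\Delta/2)\ge\frac12$, so
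\begin{equation}
\min\{\bP(Y_0=s_-),\,\bP(Y_0=s_+)\}\ge ce^{-|z|}.
\label{eq:mass}
\end{equation}

\noindent\textbf{Reduction to Hinge Functions.} For an interior point $s$, let $f_s(y)=(y-s)_+$ if $s\ge s_+$, and $f_s(y)=(s-y)_+$ if $s\le s_-$. Put
\[
H_s=\E f_s(Y_1)-\E f_s(Y_0),\qquad H=\max_s|H_s|\le1,
\]
with $H=0$ if there are no interior points. Each $f_s$ vanishes on $[s_-,s_+]$ and is affine on every cell, so $\E f_s(Y_j)=\E f_s(p_j)$.

Interpolate the indicator of a grid point linearly. The result is its affine part on $[s_-,s_+]$ plus a combination of the $f_s$, with coefficients $O(1/\Delta)$. The affine part is zero unless the point is $s_-$ or $s_+$. Hence the laws of $Y_0$ and $Y_1$ differ by at most $C(|D(z)|+H)$ at $s_\pm$, and by at most $CH$ at the other points. We use $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$ with \eqref{eq:mass} at $s_\pm$, and $(\sqrt p-\sqrt q)^2\le|p-q|$ elsewhere. This gives
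\begin{equation}
\Hel^2(Y_0,Y_1)\le Ce^{|z|}\big(D(z)^2+H\big).
\label{eq:hinge}
\end{equation}

In the binary setting $H=0$. For the bounded noises of Step 3, $p_0$ and $p_1$ always lie in $[s_-,s_+]$, so again $H=0$. It remains to treat the noises of Step 2 on the fine grid.

In either branch, $\epsilon_1=U+W_a$ whenever $|W_a|\le1$. Thus $|p_1-p_0|\le\delta+\min\{|W_a|,1\}$, and \eqref{eq:easy} gives
\begin{equation}
\E\big[\,|p_1-p_0|\ \big|\ \text{branch}\,\big]\le C\delta\ln(1/\delta)\le C\delta T^2 .
\label{eq:couple}
\end{equation}
Each $f_s$ is $1$-Lipschitz, so $H\le C\delta T^2$. We improve this in two cases.

\noindent\textbf{Case $|z|>T+\sqrt T$.} In the common branch $|\epsilon_1|\le T+C\ln K$. So $p_0$, $p_1$ and $\sigma(z)$ are all within $\Delta$ of the same endpoint of $[0,1]$, and all lie in $[s_-,s_+]$. Only the rare branch contributes to $H_s$. By \eqref{eq:couple}, $H\le C\gamma\delta T^2=C\delta^2T^6$, and \eqref{eq:hinge} gives \eqref{eq:hel}.

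\noindent\textbf{Case $|z|\le T+\sqrt T$.} In the rare branch, $z+U$ is uniform on an interval of length $O(T)$ that contains $[-\sqrt T,\sqrt T]$. Let $s$ be an interior point, so that $|\sigma^{-1}(s)|\le\ln(1/\Delta)$. Within this branch, with probability at least $c/T$ we have both $|z+U-\sigma^{-1}(s)|\le\Delta$ and $|W_a|\le\Delta$. Then $|p_j-s|\le\Delta/2$, and $p_j$ is rounded to $s$ with probability at least $\frac12$. Therefore
\[
\bP(Y_j=s)\ge c\gamma/T=c\delta T^3\qquad(j=0,1).
\]

We now randomize the labels once more. For each interior point $s$, take the index $j$ for which $\E f_s(Y_j)$ is smaller. If $Y_j=s$, then with probability $\pi_s$ replace it by one of the two neighbors of $s$, chosen so that the mean stays $s$. All these rules act on the result of the first rounding, so each label moves at most once more.

The rule at $s$ raises $\E f_s(Y_j)$ by an amount that is linear in $\pi_s$ and at least $\pi_s\bP(Y_j=s)\Delta/2$. It changes neither the mean nor any other hinge expectation, since those functions are affine between the two neighbors of $s$. As $|H_s|\le C\delta T^2$, there is a choice $\pi_s\le C/T\le\frac12$ that makes $H_s=0$. The probabilities in \eqref{eq:mass} are at most halved. So \eqref{eq:hinge} applies to the new labels with $H=0$, which gives \eqref{eq:hel}.

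On the fine grid each label moves at most twice, by at most $2\Delta$ each time. In all cases, then, $\xi=Y_j-p_j$ satisfies Definition~\ref{def:model}.

\subsection{Step 5: The Two Instances Cannot Be Separated}

Let $P_0,P_1$ be the laws of $(\vx,y)$ in the two instances. Both are admissible, since $ar\le R$ for large $n$. They have the same law of $\vx$, so \eqref{eq:target} and \eqref{eq:hel} give
\[
\Hel^2(P_0,P_1)\le C\delta^2T^6\ \E\big[e^{|z|}\big(\chi(z)^2+e^{-2T^3}\big)\big].
\]
For $|z|\le T$, the choice of $K$ gives $(T^2-z^2)/(2a^2r^2)\le K(T-|z|)$. Hence $\chi(z)^2e^{-z^2/(2a^2r^2)}\le e^{-T^2/(2a^2r^2)}$ in this range. For $|z|>T$ we use the Gaussian tail. Together these give
\[
\Hel^2(P_0,P_1)\le\delta^2\exp\Big(-\frac{T^2}{2a^2r^2}+O(T)\Big).
\]
Substituting the values of $\delta$ and $T$,
\[
n\,\Hel^2(P_0,P_1)\le\exp\Big(\frac{T_n^2}{2r^2}\big(1-\iota-\alpha^{-2}+o(1)\big)\Big)\longrightarrow0 .
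\]
So $\mathrm{TV}(P_0^n,P_1^n)\le\frac12$ for large $n$. By Le Cam's two-point argument, every estimator satisfies
\[
\max_{j\in\{0,1\}}\E_j\norm{\hat\vw-\vw_j}_2\ge\frac{\norm{\vw_1-\vw_0}_2}2\big(1-\mathrm{TV}(P_0^n,P_1^n)\big)\ge\frac{r\,\Pi_n^{1-\iota}}{4\sqrt n}.
\]

\subsection{Step 6: The Dimension Term}

Let $\epsilon$ have density $f(v)=\varsigma^{-1}\cos^2(\pi v/(2\varsigma))$ on $[-\varsigma,\varsigma]$. This law lies in both noise classes. The function $\sqrt f$ is absolutely continuous on $\bR$ with a square-integrable derivative, so $\int(\sqrt{f(v-t)}-\sqrt{f(v)})^2dv\le Ct^2$. With $\xi\equiv0$, the laws of one sample under models $\vw$ and $\vw'$ therefore satisfy $\Hel^2\le C\norm{\vw-\vw'}_2^2$. Rounding the labels at random to $\{0,1\}$ cannot increase this distance, so the bound also holds in the binary setting.

Consider the models $\frac{r+R}2\mathbf e_1+c_0n^{-1/2}\mathbf s$ for $\mathbf s\in\{-1,1\}^d$. If $c_0$ is a small constant and $d\le n$, their norms lie in $[r,R]$. Moreover, any two that differ in one sign give $n$-sample laws within total variation $\frac12$. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Tsy} says that every estimator of $\mathbf s$ gets at least $d/4$ signs wrong in expectation for some $\mathbf s$.

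Apply this to the signs of $\hat\vw-\frac{r+R}2\mathbf e_1$. Each wrong sign contributes at least $c_0/\sqrt n$ to the $\ell_1$ error. So for some model in the family,
\[
\E\norm{\hat\vw-\vwo}_2\ge\frac{\E\norm{\hat\vw-\vwo}_1}{\sqrt d}\ge\frac{c_0}4\sqrt{\frac dn}.
\]
The minimax error is at least the average of this bound and the one from Step 5. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
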